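\documentclass[10pt]{amsart}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\1{\mathbf{1}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}

\begin{document}
\title[A short proof of a CLT for weighted empirical processes]{A short proof of the CLT for weighted time-dependent uniform empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\{X_t:t\in E\}$ be a process with uniform marginals on $(0,1)$. Y.~Yang proved that the empirical process based on $w(x)(\1_{X_t\le x}-x)$ converges weakly in $\ell^\infty(E\times[0,1])$ under a local oscillation condition (the WL-condition), an envelope condition, and conditions on the weight $w$. We give a short proof by one discretization and one Gaussian comparison, without chaining or a bracketing central limit theorem. The weight has to be positive, continuous, symmetric about $1/2$ and non-increasing near $0$, and to satisfy the Chibisov--O'Reilly integral condition. Yang's further assumptions, that $w$ is regularly varying and $xw(x)^2$ is monotone near $0$, are not needed. An example is given in the last section.
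\end{abstract}
\maketitle

\section{Introduction}

By Donsker's theorem \cite{Don52}, the empirical process of an iid uniform sample on $(0,1)$ converges weakly to the Brownian bridge. The Chibisov--O'Reilly theorem \cite{Chi64,Ore74} describes the weights $w(x)$, possibly unbounded at the endpoints, by which one may multiply the process without losing this convergence. Kuelbs, Kurtz and Zinn \cite{KKZ13} replaced the random variables by stochastic processes on a set $E$. They obtained a central limit theorem (CLT), uniform in time and space, under an oscillation condition called the L-condition.

Yang \cite{Yang14} combined the two settings. For iid copies $X_1,X_2,\dots$ of a process $X$ with uniform marginals, put
\begin{equation}\label{eq:alpha}
\alpha_n(t,x):=n^{-1/2}\sum_{i=1}^n w(x)(\1_{X_i(t)\le x}-x),\qquad t\in E,\ x\in(0,1),
\end{equation}
and $\alpha_n(t,0)=\alpha_n(t,1)=0$. Theorem~3.3 of \cite{Yang14} states that $\alpha_n$ converges weakly in $\ell^\infty(E\times[0,1])$ under a weighted form of the L-condition, an envelope condition, and regularity and integrability conditions on $w$. The proof there, like the one in \cite{KKZ13}, verifies the hypotheses of a bracketing CLT of Andersen, Gin\'e, Ossiander and Zinn \cite[Theorem~4.4]{AGOZ}, which in turn rests on Talagrand's majorizing measure theorem \cite{Tal87} and a chaining argument. The verification consists of a proof of pre-Gaussianity and a weak-$L_2$ estimate of the local modulus. The latter uses a dyadic decomposition, Karamata's theorem, a case analysis and the one-dimensional estimate in \cite[Example~4.9]{AGOZ}.

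We prove Yang's theorem directly, and two of its assumptions on $w$ drop out. For each $n$ we cut the index set into finitely many cells, whose squared diameter is of order $w(x)/\sqrt n$. Inside a cell the process hardly moves. Between cells, a binomial estimate bounds the empirical $L_2$ distance by the distance of a fixed Gaussian process, up to a small error. The Sudakov--Fernique inequality then finishes the proof. Only textbook facts are quoted, and pre-Gaussianity comes out as a consequence.

The scheme of taking a single net, comparing empirical and true distances on it, and then using Gaussian randomization and comparison is due to Gin\'e and Zinn \cite[Section~3]{GZ84}, who used it for uniformly bounded classes with mesh of order $n^{-1/4}$. What we add is a mesh that varies with the weight, together with an estimate (Lemma~\ref{lem:dist}) that compares cells of very different sizes. The dominating Gaussian process is, up to constants, the one used in \cite{Yang14}. Adding independent normal variables before a comparison is a standard device of the Gaussian theory; cf.\ \cite{Fer75}.

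Section~\ref{s:pre} lists the facts we quote. The theorem is stated and proved in Section~\ref{s:main}. Section~\ref{s:ex} applies it to a class whose entropy integral diverges.

\section{Preliminaries}\label{s:pre}

Let $(\Omega,\mathcal A,\P)$ be a probability space, and let $\omega_1,\omega_2,\dots$ be the coordinates of its countable product. We write $\P^*$ and $\E^*$ for outer probability and expectation, and
\[
\P_n:=\frac1n\sum_{i=1}^n\delta_{\omega_i},\qquad \nu_n(f):=\sqrt n\,(\P_nf-\P f).
\]

\begin{definition}
A family $\{f_a:a\in T\}\subset L_2(\P)$ satisfies the CLT if the processes $a\mapsto\nu_n(f_a)$ have bounded paths and there is a centered Radon Gaussian measure $\mu$ on $\ell^\infty(T)$ such that $\E^*\Phi(\nu_n)\to\int\Phi\,d\mu$ for all bounded continuous $\Phi$.
\end{definition}

Finite-dimensional convergence is automatic, so the usual tightness criterion takes the following form.

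\begin{theorem}[\cite{VW96}, Theorems 1.5.4 and 1.5.6]\label{thm:tight}
Let $\{f_a:a\in T\}\subset L_2(\P)$, and let the processes $a\mapsto\nu_n(f_a)$ have bounded paths. The CLT holds if for every $\delta>0$ there is a finite partition $\mathcal P$ of $T$ with
\[
\limsup_{n\to\infty}\P^*\Big(\max_{Q\in\mathcal P}\sup_{a,b\in Q}|\nu_n(f_a-f_b)|>\delta\Big)\le\delta.
\]
\end{theorem}

\begin{definition}
A pseudometric $d$ on $T$ is a continuous Gaussian distance if $d(a,b)^2=\E(Z_a-Z_b)^2$ for a centered Gaussian process $Z$ whose paths are almost surely bounded and uniformly $d$-continuous.
\end{definition}

\begin{theorem}[\cite{LT91}, Corollary 3.19; \cite{AT07}, Theorem 2.1.1]\label{thm:sud}
For such $d$ and $Z$, the number $N(\varepsilon)$ of $d$-balls of radius $\varepsilon$ needed to cover $T$ is finite, and $\varepsilon^2\log N(\varepsilon)\to0$ as $\varepsilon\to0$. Moreover $\E\sup_a|Z_a|<\infty$, so that by dominated convergence
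\[
\psi(\varepsilon):=\E\sup_{d(a,b)\le\varepsilon}|Z_a-Z_b|\longrightarrow0\qquad(\varepsilon\to0).
\]
\end{theorem}

\begin{theorem}[Sudakov--Fernique; \cite{AT07}, Theorem 2.2.3]\label{thm:sf}
If $Y$ and $\tilde Y$ are centered Gaussian processes on a finite set and $\E(Y_a-Y_b)^2\le\E(\tilde Y_a-\tilde Y_b)^2$ for all $a,b$, then $\E\max_aY_a\le\E\max_a\tilde Y_a$.
\end{theorem}

Let $g_1,g_2,\dots$ be iid standard normal variables, independent of the sample. Symmetrization \cite[Lemma~2.3.1]{VW96} and Jensen's inequality give, for finite $\mathcal F\subset L_2(\P)$,
\begin{equation}\label{eq:sym}
\E\max_{f\in\mathcal F}|\nu_n(f)|\le\sqrt{2\pi}\;\E\max_{f\in\mathcal F}\Big|n^{-1/2}\sum_{i=1}^ng_if(\omega_i)\Big|.
\end{equation}
We also need an elementary maximal inequality.

\begin{lemma}\label{lem:max}
Let $\xi_j$ be finitely many random variables with $\E e^{\xi_j}\le2$, and let $k_j\ge1$ and $\delta>0$. Then
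$\E\max_j(\xi_j^+/k_j)\le\delta+2\sum_je^{-\delta k_j}$.
\end{lemma}
\begin{proof}
For $k\ge1$ we have $\xi^+/k\le\delta+(\xi-\delta k)^+\le\delta+e^{\xi-\delta k}$.
\end{proof}

\section{Weak convergence of the weighted process}\label{s:main}

The next two definitions are those of \cite{Yang14}.

\begin{definition}
A process $X=\{X_t:t\in E\}$ with values in $(0,1)$ is uniform if every $X_t$ has the uniform distribution.
\end{definition}

\begin{definition}
Let $X$ be uniform and $w>0$ on $(0,1)$. The WL-condition holds for $(X;w)$ if there are $L<\infty$ and a continuous Gaussian distance $\rho$ on $E$ such that, for all $t\in E$, $x\in(0,1)$ and $\varepsilon>0$,
\begin{align*}
\P^*(X_t\le x<X_s\text{ for some $s$ with }\rho(s,t)\le\varepsilon)&\le L\varepsilon^2/w(x)^2,\\
\P^*(X_s\le x<X_t\text{ for some $s$ with }\rho(s,t)\le\varepsilon)&\le L\varepsilon^2/w(x)^2.
\end{align*}
\end{definition}

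\begin{theorem}\label{thm:main}
Let $w>0$ be continuous on $(0,1)$, symmetric about $1/2$ and non-increasing on $(0,\gamma)$ for some $\gamma\in(0,1/2]$, and assume that
\begin{equation}\label{eq:int}
\int_0^\gamma s^{-1}\exp[-c/(sw(s)^2)]\,ds<\infty\qquad\text{for all }c>0.
\end{equation}
Let $X$ be a uniform process on $E$ such that the WL-condition holds for $(X;w)$ and $F:=\sup_{t\in E}w(X_t)$ satisfies
\begin{equation}\label{eq:env}
\lim_{\lambda\to\infty}\lambda^2\P^*(F>\lambda)=0.
\end{equation}
Then the process $\alpha_n$ in \eqref{eq:alpha} converges weakly in $\ell^\infty(E\times[0,1])$ to a centered Radon Gaussian measure.
\end{theorem}

\begin{remark}
This contains \cite[Theorem~3.3]{Yang14}, where it is assumed in addition that $w$ is regularly varying at $0$ and that $xw(x)^2$ is non-decreasing on $(0,\gamma)$. For instance, the weight $w(x)=x^{-1/4}\exp(\frac18\sin\log x)$ on $(0,1/2]$, extended by symmetry, is allowed here and is not regularly varying.
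\end{remark}

The proof occupies the rest of this section. First, we may assume that $w$ is non-increasing on all of $(0,1/2]$. Indeed, the ratio of $w(x)$ to $w(\min\{x,1-x,\gamma\})$ is bounded above and below. Passing to the latter weight therefore preserves the hypotheses, with another $L$, and does not affect the conclusion.

Next, we treat the two halves of $[0,1]$ in the same way. Let $T:=E\times(0,1/2]$. For $a=(t,x)\in T$, let
\[
A_{a}=A_{t,x}:=\{X_t\le x\}\quad\text{(left half)},\qquad A_{a}=A_{t,x}:=\{X_t>1-x\}\quad\text{(right half)},
\]
and put $A_{t,0}:=\emptyset$ and $u_a:=w(x)\1_{A_a}$. Then $\nu_n(u_a)$ equals $\alpha_n(t,x)$ in the first case and $-\alpha_n(t,1-x)$ in the second. Fix either choice. The events $A_{t,x}$ increase with $x$, we have $\P(A_{t,x})=x$ and $u_a\le F$, and the WL-condition gives
\begin{equation}\label{eq:wl}
\P^*\Big(\bigcup_{s:\rho(s,t)\le\varepsilon}A_{s,x}\triangle A_{t,x}\Big)\le\frac{2L\varepsilon^2}{w(x)^2}.
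\end{equation}

\subsection{The Gaussian distance}
Let $W$ be a Brownian motion. The first lemma is classical, and we include its proof.

\begin{lemma}\label{lem:bm}
The process $\{w(x)W(x):0<x\le1/2\}$ is almost surely bounded and uniformly continuous in its $L_2$ distance, and $xw(x)^2\to0$ as $x\to0$.
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ and $r=2^{-j}\le\gamma/2$. Since $rw(r)^2\le2sw(s)^2$ for $s\in[r/2,r]$, the maximal inequality for $W$ gives
\[
\P\Big(\sup_{r\le x\le2r}w(x)|W(x)|>\varepsilon\Big)\le2e^{-\varepsilon^2/(4rw(r)^2)}\le\frac2{\log2}\int_{r/2}^re^{-\varepsilon^2/(8sw(s)^2)}\frac{ds}s.
\]
By \eqref{eq:int} and the Borel--Cantelli lemma, $w(x)W(x)\to0$ almost surely as $x\to0$. These variables are normal, so their variances $xw(x)^2$ also tend to $0$. Thus the process, extended by $0$ at $x=0$, is continuous on $[0,1/2]$ both pathwise and in $L_2$. Its $L_2$ distance separates points, so by compactness it is uniformly equivalent to the usual distance.
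\end{proof}

In particular $M:=\sup_{0<x\le1/2}xw(x)^2$ is finite. From now on, $C$ denotes constants that depend only on $L$ and $M$.

Let $H$ be the Gaussian process that defines $\rho$, taken independent of $W$, and put $Z_{(t,x)}:=H_t+w(x)W(x)$. For $a=(s,x)$ and $b=(t,y)$ with $x\le y$, the $L_2$ distance $d$ of $Z$ is given by
\begin{equation}\label{eq:d}
d(a,b)^2=\rho(s,t)^2+x\,(w(x)-w(y))^2+w(y)^2(y-x).
\end{equation}
By Lemma~\ref{lem:bm}, $d$ is a continuous Gaussian distance on $T$. Let $\psi$ be as in Theorem~\ref{thm:sud}.

\begin{corollary}\label{cor:part}
There are finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of $T$ into nonempty sets, each refining the previous one, such that the sets of $\mathcal P_k$ have $d$-diameter at most $k^{-1/2}$ and $N_k:=|\mathcal P_k|$ satisfies $\log N_k=o(k)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:sud}, for $j\ge0$ there is a partition into $e^{o(2^j)}$ sets of diameter at most $2^{-j/2}$. Let $\mathcal P_k$ be the common refinement of those with $2^j<2k$.
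\end{proof}

\subsection{Oscillation}
Fix $\eta>0$. By Theorem~\ref{thm:sud} and Corollary~\ref{cor:part} we can choose an integer $K$, independent of $n$, such that
\begin{equation}\label{eq:K}
\psi(K^{-1/2})\le\eta,\qquad\sum_{k\ge K}kN_k^2e^{-\eta^2k}\le\eta^2.
\end{equation}
Now fix $n$, put $h:=\eta/\sqrt n$, and truncate the weight: for $a=(t,x)$ let
\[
v_a:=\min\{w(x),1/(Kh)\},\qquad f_a:=v_a\1_{A_a}.
\]

\begin{proposition}\label{prop:osc}
For every $n$,
\[
\E^*\max_{Q\in\mathcal P_K}\sup_{a,b\in Q}|\nu_n(f_a-f_b)|\le C\eta.
\]
\end{proposition}

To prove this, define the \emph{level} of $a\in T$ to be $k_a:=\lfloor1/(hv_a)\rfloor\ge K$, so that
\begin{equation}\label{eq:level}
\frac1{2k_ah}\le\frac1{(k_a+1)h}<v_a\le\frac1{k_ah}.
\end{equation}
A \emph{cell} is a nonempty set of the form $\{a\in Q:k_a=k\}$ with $k\ge K$ and $Q\in\mathcal P_k$. The cells form a partition of $T$ that refines $\mathcal P_K$. It is finite because $w$ is bounded below. Let $S$ consist of one point from each cell. At most $N_k$ points of $S$ have level $k$.

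\begin{lemma}\label{lem:cell}
Let $a\in S$ have level $k$. Then $\P(A_a)\le Ck^2h^2$, and there is an event $D_a$ with $\P(D_a)\le Ckh^2$ such that, for all $b$ in the cell of $a$,
\[
|f_b-f_a|\le\frac{\1_{A_a}}{k^2h}+\frac{\1_{D_a}}{kh}.
\]
\end{lemma}
\begin{proof}
Write $a=(t,x)$. By \eqref{eq:level}, $\P(A_a)=x\le M/w(x)^2\le4Mk^2h^2$.

Let $l$ and $r$ be the infimum and supremum of $y$ over the points $(s,y)$ of the cell. These points satisfy $w(y)\ge1/(2kh)$, and the cell has diameter at most $k^{-1/2}$. Hence \eqref{eq:d} gives $\rho(s,t)^2\le1/k$ and $r-l\le4kh^2$. By continuity, $w(z)\ge1/(2kh)$ also for nonzero $z\in\{l,r\}$. So by \eqref{eq:wl} there is an event $B$ with $\P(B)\le16Lkh^2$ outside which
\[
\1_{A_{t,l}}=\1_{A_{s,l}}\le\1_{A_{s,y}}\le\1_{A_{s,r}}=\1_{A_{t,r}}
\]
for all $(s,y)$ in the cell. Put $D_a:=B\cup(A_{t,r}\setminus A_{t,l})$. Then $\P(D_a)\le(16L+4)kh^2$, and $A_a\triangle A_b\subset D_a$ for all $b$ in the cell. It remains to apply \eqref{eq:level} to
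\begin{equation}\label{eq:split}
|f_a-f_b|\le|v_a-v_b|\1_{A_a}+v_b\1_{A_a\triangle A_b}.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:count}
There is a random variable $U\ge0$, depending only on the sample, with $\E U\le7$ and
\[
\P_n(B)\le2\P(B)+Uk_bh^2
\]
whenever $b\in S$ and $B$ is $A_b$, $D_b$, or $A_a\triangle A_b$ with $a\in S$ and $k_a\le k_b$.
\end{lemma}
\begin{proof}
For an event $B$ of probability $p$, the variable $\xi_B:=n(\P_n(B)-2p)$ satisfies $\E e^{\xi_B}=(1+(e-1)p)^ne^{-2np}\le1$. Let $U:=\eta^{-2}\max\xi_B^+/k_b$, the maximum being over the pairs $(b,B)$ in the statement. At most $N_k(2+kN_k)\le3kN_k^2$ of these pairs have $k_b=k$. Lemma~\ref{lem:max} with $\delta=\eta^2$ and \eqref{eq:K} give $\E U\le7$.
\end{proof}

\begin{lemma}\label{lem:dist}
For all $a,b\in S$,
\[
\P_n(f_a-f_b)^2\le C(1+U)\Big(d(a,b)^2+\frac1{k_a}+\frac1{k_b}\Big).
\]
\end{lemma}
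\begin{proof}
Let $a=(s,x)$ and $b=(t,y)$ with $x\le y$. Then $k_a\le k_b$, $v_b\le w(y)$, and $0\le v_a-v_b\le\min\{v_a,w(x)-w(y)\}$. Letting $\varepsilon\downarrow\rho(s,t)$ in \eqref{eq:wl}, we get
\[
\P(A_a\triangle A_b)\le y-x+2L\rho(s,t)^2/w(y)^2.
\]
Therefore, by \eqref{eq:split}, Lemma~\ref{lem:count}, \eqref{eq:d} and \eqref{eq:level},
\begin{align*}
\tfrac12\P_n(f_a-f_b)^2&\le(v_a-v_b)^2(2x+Uk_ah^2)+v_b^2\big(2\P(A_a\triangle A_b)+Uk_bh^2\big)\\
&\le(2+4L)\,d(a,b)^2+U/k_a+U/k_b.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
If $b$ lies in the cell of $a\in S$, then Lemmas~\ref{lem:cell} and~\ref{lem:count} give
\begin{equation}\label{eq:inside}
|\nu_n(f_b-f_a)|\le\sqrt n\,(\P_n+\P)|f_b-f_a|\le C(1+U)\sqrt n\,h=C(1+U)\eta.
\end{equation}
It remains to compare the points of $S$. In each $Q\in\mathcal P_K$ fix one point of $S$, and denote it by $a'$ for every $a\in S\cap Q$. Take standard normal variables $\zeta_a$ and $\zeta'_{a'}$, independent of each other and of $Z$, and define for $a\in S$
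\[
Y_a:=n^{-1/2}\sum_{i=1}^ng_i\,(f_a-f_{a'})(\omega_i),\qquad
\tilde Y_a:=Z_a-Z_{a'}+\frac{\zeta_a}{\sqrt{k_a}}+\frac{\zeta'_{a'}}{\sqrt K}.
\]
Write $\E_g$ for expectation with the sample held fixed. We claim that
\[
\E_g(Y_a-Y_b)^2\le C(1+U)\,\E(\tilde Y_a-\tilde Y_b)^2,\qquad a,b\in S.
\]
If $a\ne b$ and $a'=b'$, this is exactly Lemma~\ref{lem:dist}. If $a'\ne b'$, then $\E(\tilde Y_a-\tilde Y_b)^2\ge2/K$, while the left side is at most $2\P_n(f_a-f_{a'})^2+2\P_n(f_b-f_{b'})^2\le C(1+U)/K$ by the same lemma. This proves the claim. Since $Y$ is conditionally symmetric and $Y_{a'}=0$, Theorem~\ref{thm:sf} yields
\[
\E_g\max_{a\in S}|Y_a|\le2\,\E_g\max_{a\in S}Y_a\le C\sqrt{1+U}\;\E\max_{a\in S}\tilde Y_a.
\]
A standard normal $\zeta$ has $\E e^{\zeta^2/4}=\sqrt2$. So by Lemma~\ref{lem:max} with $\delta=\eta^2$ and \eqref{eq:K}, both $\E\max\zeta_a^2/k_a$ and $\E\max(\zeta'_{a'})^2/K$ are at most $12\eta^2$. Hence $\E\max_a\tilde Y_a\le\psi(K^{-1/2})+2\sqrt{12}\,\eta\le8\eta$, and \eqref{eq:sym} gives
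\[
\E\max_{a\in S}|\nu_n(f_a-f_{a'})|\le C\eta.
\]
Together with \eqref{eq:inside} and the triangle inequality, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:env} we may discard a null set and assume $F<\infty$. Since $0\le u_a\le F$ and $\P u_a=xw(x)\le M/w(1/2)$, the paths of $\alpha_n$ are bounded.

Fix $\eta$ and $K$ as above, and let $\lambda_n:=\sqrt n/(K\eta)$ be the truncation height. We have $F(\omega_i)\le\lambda_n$ for all $i\le n$, except on a set of outer probability at most $n\P^*(F>\lambda_n)$, which tends to $0$ by \eqref{eq:env}. Suppose that we are outside this set, and let $a=(t,x)$. If $w(x)\le\lambda_n$, then $u_a=f_a$. If $w(x)>\lambda_n$, then $\P_n(A_a)=0$ because $u_a\le F$, and so
\[
|\nu_n(u_a-f_a)|\le\sqrt n\,xw(x)\le K\eta\,xw(x)^2.
\]
The inequality $w(x)>\lambda_n$ forces $x\to0$ as $n\to\infty$. By Lemma~\ref{lem:bm}, it follows that $\sup_{a\in T}|\nu_n(u_a-f_a)|\to0$ in outer probability. Proposition~\ref{prop:osc} and Markov's inequality now give, for every $\delta>0$,
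\[
\limsup_{n\to\infty}\P^*\Big(\max_{Q\in\mathcal P_K}\sup_{a,b\in Q}|\nu_n(u_a-u_b)|>\delta\Big)\le\frac{C\eta}\delta.
\]
Here $\eta$ is arbitrary and $C$ does not depend on it. The estimate holds for both halves of $(0,1)$, and $\alpha_n$ vanishes on $E\times\{0,1\}$. Combining the partitions of these three pieces, we conclude by Theorem~\ref{thm:tight}.
\end{proof}

\section{An example}\label{s:ex}

The hypotheses of Theorem~\ref{thm:main} do not imply a finite entropy integral, so the Gaussian comparison above cannot be replaced by an appeal to Ossiander's bracketing theorem \cite{Oss87}. To see this, let $E=\{16,17,\dots\}$ and $p_j=1/(\log j\,\log\log j)$. Let $V$ and $\tau$ be uniform on $(0,1)$, let $\theta_j$ be Bernoulli$(1/2)$, and take all these variables independent. Define
\[
X_j:=1-V\ \text{ if }\tau\le p_j\text{ and }\theta_j=1,\qquad X_j:=V\ \text{ otherwise}.
\]

\begin{proposition}
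For every weight $w$ as in Theorem~\ref{thm:main}, the process $X$ satisfies the hypotheses of that theorem. The $L_2(\P)$ covering numbers $N(\varepsilon)$ of the class $\{w(x)(\1_{X_j\le x}-x)\}$ satisfy $\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon=\infty$.
\end{proposition}
\begin{proof}
The process is uniform and $F=w(V)$, so \eqref{eq:env} follows from $xw(x)^2\to0$. The Gaussian sequence $\sqrt{p_j}\,g_j$ tends to $0$ almost surely. Hence $\rho(i,j)=(p_i+p_j)^{1/2}$, $i\ne j$, defines a continuous Gaussian distance. If $\rho(i,j)\le\varepsilon$ and exactly one of $X_i,X_j$ is at most $x$, then $\tau\le\varepsilon^2$ and $\min\{V,1-V\}\le\min\{x,1-x\}$. This has probability at most $2\varepsilon^2\min\{x,1-x\}\le2M\varepsilon^2/w(x)^2$, which is the WL-condition.

For $i<j$ we have $\P(\{X_i\le\frac12\}\triangle\{X_j\le\frac12\})=p_i/2$. So the functions with $x=1/2$ and $j\le m$ are at mutual distance at least $w(1/2)\sqrt{p_m/2}$. It follows that $\log N(\varepsilon)\ge c\,\varepsilon^{-2}/\log(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon$, and the integral diverges.
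\end{proof}

\begin{thebibliography}{99}

\bibitem{AT07} R.~J. Adler and J.~E. Taylor, \emph{Random Fields and Geometry}, Springer, New York, 2007.

\bibitem{AGOZ} N.~T. Andersen, E.~Gin\'e, M.~Ossiander and J.~Zinn, The central limit theorem and the law of iterated logarithm for empirical processes under local conditions, \emph{Probab. Theory Related Fields} \textbf{77} (1988), 271--305.

\bibitem{Chi64} D.~M. Chibisov, Some theorems on the limiting behavior of an empirical distribution function, \emph{Trudy Mat. Inst. Steklov} \textbf{71} (1964), 104--112.

\bibitem{Don52} M.~D. Donsker, Justification and extension of Doob's heuristic approach to the Kolmogorov--Smirnov theorems, \emph{Ann. Math. Statist.} \textbf{23} (1952), 277--281.

\bibitem{Fer75} X.~Fernique, R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IV}, Lecture Notes in Math. 480, Springer, 1975, 1--96.

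\bibitem{GZ84} E.~Gin\'e and J.~Zinn, Some limit theorems for empirical processes, \emph{Ann. Probab.} \textbf{12} (1984), 929--989.

\bibitem{KKZ13} J.~Kuelbs, T.~Kurtz and J.~Zinn, A CLT for empirical processes involving time-dependent data, \emph{Ann. Probab.} \textbf{41} (2013), 785--816.

\bibitem{LT91} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{Ore74} N.~E. O'Reilly, On the weak convergence of empirical processes in sup-norm metrics, \emph{Ann. Probab.} \textbf{2} (1974), 642--651.

\bibitem{Oss87} M.~Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, \emph{Ann. Probab.} \textbf{15} (1987), 897--919.

\bibitem{Tal87} M.~Talagrand, Regularity of Gaussian processes, \emph{Acta Math.} \textbf{159} (1987), 99--149.

\bibitem{VW96} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, New York, 1996.

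\bibitem{Yang14} Y.~Yang, A CLT for weighted time-dependent uniform empirical processes, arXiv:1412.8162, 2014.

\end{thebibliography}
\end{document}
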